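# Log-Concave Classifiers Have No Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hold-out cross validation can be much worse than another model selection method only when the learning curve has a *phase transition*, a sudden drop in error within the few examples withheld. We ask which learning problems can have such transitions, and show that convexity rules them out. Our results concern Bayesian linear classifiers with a log-concave prior, including the noise-free perceptron, logistic and probit regression, and Gaussian process classification. They hold for every input distribution, every dimension and every sample size.

- When the target is drawn from the prior, adding $r$ examples to a sample of size $m$ lowers the optimal generalization error by at most $5(r/m)^{1/3}$. This follows from an inequality for the signs of log-concave vectors, in which the exponent $1/3$ is best possible.
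- In a model that is log-concave only after some hidden parameters are fixed, a transition at $m$ examples requires the sample to contain $\Omega(m)$ bits about those parameters.
- For an *arbitrary* target function with classification noise, a log-concave classifier has no transition as long as its log loss is bounded. Neither the noise nor the bound on the loss can be dropped.
- For these problems cross validation competes with training on the full sample, and multi-fold cross validation with a growing number of folds is consistent uniformly in the dimension.

**Keywords:** learning curves, phase transitions, model selection, cross validation, log-concavity, stability

## 1. Introduction

Kearns, Mansour, Ng and Ron (1997) proved that cross validation (CV) with test fraction $\gamma$ does almost as well on $m$ examples as any model selection method does on $(1-\gamma)m$ examples. They identified the weakness of this guarantee: the error may collapse between the two sample sizes. This happens for parity functions, and it is a property of the optimal learning curve, so a better algorithm cannot remove it. To know when CV can be trusted, we must know which problems have such transitions.

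The available answers come from problems that can be analyzed in detail. With Gaussian inputs, the perceptron has a smooth learning curve when its weights are continuous (Opper & Haussler, 1991) and a discontinuous one when they are binary (Györgyi, 1990; Seung, Sompolinsky, & Tishby, 1992). Barbier et al. (2019) made such calculations rigorous for inputs and priors with independent coordinates, and Niles-Weed and Zadik (2021) proved sharp transitions for a family of discrete priors. It is natural to suspect that nonconvexity is responsible. However, a linear classifier may use an arbitrary feature map and an arbitrary input distribution, and these might conceal something like an error-correcting code. We know of no earlier result that excludes this, even for a Gaussian prior.

The general tools do not settle the matter. Bounds based on the VC dimension or on information (Haussler, Kearns, & Schapire, 1994) control the height of a learning curve but not its slope. A monotone curve is nearly flat at most sample sizes, but that is also true for parity. Log-concave posteriors are known to concentrate (Shcherbina & Tirozzi, 2003; Barbier, Panchenko, & Sáenz, 2022), but concentration concerns one sample size at a time.

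The closest work is on stability (Devroye & Wagner, 1979; Kearns & Ron, 1999; Bousquet & Elisseeff, 2002). In particular, Zou, Rahnama Rad and Maleki (2026) bound the effect of deleting a whole fold in high dimension. Their rates are better than ours, but they require a smooth, strongly convex objective and conditions on the inputs and the Hessian. Curvature also drives the usual arguments for log-concave measures (Brascamp & Lieb, 1976). A noise-free label supplies no curvature at all.

The goal of this paper is to show that convexity alone is enough. We view each training example as a wall confining the posterior, and measure the *pressure* that the posterior exerts on it. The odds that the classifier assigns to a label equal the ratio of the pressures on the two sides of the corresponding wall. We prove that a few new walls cannot change the pressure on many old ones. Since a test example is exchangeable with the old examples, its prediction cannot change much either.

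### Outline of the Paper

Section 2 gives the definitions. Section 3 bounds the change in the optimal learning curve and extends the bound to nonconvex models. Section 4 treats arbitrary target functions, and Section 5 draws the consequences for cross validation. Section 6 examines the exponent and the assumptions; in particular, it shows that classification noise can *create* a transition in the optimal curve of the Gaussian perceptron. Section 7 concludes.

## 2. Definitions

Inputs are drawn independently from a distribution $D$ on a set $X$, labels are $\pm1$, and $S_m$ denotes the first $m$ labeled examples. A *hypothesis* is a function $p:X\to[0,1]$, which predicts $+1$ with probability $p(x)$. Its *generalization error* on a fresh example $(x,y)$ is

$$\epsilon(p)=E\,\big|p(x)-\mathbf 1[y=+1]\big|. \tag{1}$$

A random vector is *log-concave* if it has a density $e^{-\psi}$ on some affine subspace, where $\psi$ is convex and may take the value $+\infty$. Log-concavity is preserved by products, affine maps and conditioning on convex sets. Integrating variables out of a log-concave function leaves a log-concave function (Prékopa, 1973).

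A *log-concave model* consists of a measurable feature map $\phi:X\to\mathbb R^d$, a log-concave prior for a weight vector $w$, and a log-concave law for a real noise variable $\xi$, possibly $\xi\equiv0$. It assigns to inputs $x_1,x_2,\dots$ the *scores* and labels

$$G_i=\langle w,\phi(x_i)\rangle+\xi_i,\qquad Y_i=\operatorname{sign}(G_i), \tag{2}$$

where the $\xi_i$ are independent copies of $\xi$ and $\operatorname{sign}(0)=+1$. The prior may be Gaussian, Laplace, or uniform on any convex body, and a constant coordinate of $w$ provides a fixed threshold. Our proofs use only the log-concavity of the score vector for fixed inputs, so Gaussian processes are covered too.

The hypothesis $p_m(x)$ is the probability, under the model and conditionally on $S_m$, that $x$ is labeled $+1$. We study it in two settings.

In the *random target* setting, $w$ is drawn from the prior and the labels really follow Equation (2). Errors are computed with $w$ fixed, and expected errors average over $w$ as well.

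In the *fixed target* setting, the examples are drawn independently from any distribution satisfying $\eta\le Pr[y=+1\mid x]\le1-\eta$ for some $\eta>0$. This includes every boolean target function with classification noise at rate $\eta$. The model need have no relation to the truth.

A sequence of problems has a *phase transition* if the expected errors at sample sizes $m$ and $m+r$ differ by a constant although $r/m\to0$. The following quantities are used throughout.

- $\epsilon_{\rm G}(m)=E\,\epsilon(p_m)$ is the *Gibbs error*. For a random target it equals $2E[p_m(x)(1-p_m(x))]$.
- $\epsilon_{\rm B}(m)=E\min\{p_m(x),1-p_m(x)\}$ is the *Bayes error*. For a random target it is the smallest expected error of any algorithm given $m$ examples. It is attained by the *Bayes classifier*, which rounds $p_m$.
- $\ell(m)=E\ln(1/p_m(y\mid x))$ is the *log loss*, where $p_m(y\mid x)$ is the probability assigned to the observed label. The loss counts as infinite on a sample to which the model gives probability zero.
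- $\Delta(m,r)=E\,|p_{m+r}(x)-p_m(x)|$ is the change in the hypothesis. It bounds the change in both $\epsilon_{\rm G}$ and $\epsilon_{\rm B}$.

We write $\mathrm{kl}(a\|b)$ for the binary relative entropy and $\mathcal H$ for the binary entropy, both in nats. The letter $C$ denotes an absolute constant that may change from line to line.

## 3. A Bound on the Optimal Learning Curve

Our first bound involves nothing about the problem except the two sample sizes. It needs no margin, no lower bound on the noise and no bound on the features.

**THEOREM 1** *In the random target setting, for every log-concave model, every input distribution and all $m,r\ge0$,*

$$\epsilon_{\rm B}(m)-\epsilon_{\rm B}(m+r)\;\le\;\Delta(m,r)\;\le\;5\Big(\frac r{m+1}\Big)^{1/3}. \tag{3}$$

*The constant $5$ may be replaced by $8\,\epsilon_{\rm G}(m)^{2/3}$.*

Thus lowering the error by $\theta$ always takes at least $(\theta/5)^3m$ further examples. We derive this from a statement in which the inputs do not appear.

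**THEOREM 2** *Let $(G_1,\dots,G_{n+r})$ be any log-concave vector, and let $Y_i=\operatorname{sign}(G_i)$. For $i\le n$ let*

$$P_i=Pr[Y_i=+1\mid Y_j:\ j\le n,\ j\ne i],\qquad \tilde P_i=Pr[Y_i=+1\mid Y_j:\ j\le n+r,\ j\ne i].$$

*Then*

$$\frac1n\sum_{i=1}^nE|\tilde P_i-P_i|\;\le\;12\Big(\frac rn\Big)^{1/3}\Big(\frac1n\sum_{i=1}^nE[P_i(1-P_i)]\Big)^{2/3}. \tag{4}$$

**Proof of Theorem 1:** Take $n=m+1$, apply Theorem 2 conditionally on $n+r$ random inputs, and average using Jensen's inequality. By exchangeability, each pair $(P_i,\tilde P_i)$ has the law of $(p_m(x),p_{m+r}(x))$. Finally, $12\cdot4^{-2/3}<5$ and $12\cdot2^{-2/3}<8$. □

To prove Theorem 2 we need three lemmas. Call a vector *regular* if it is a log-concave vector plus independent $N(0,\sigma^2I)$ noise for some $\sigma>0$. The Appendix shows that it suffices to treat regular vectors, and that for them all the functions below are smooth and positive.

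Let $U=(U_1,\dots,U_n)$ consist of coordinates of a regular vector, possibly conditioned on the values or signs of its other coordinates. Let $\mathcal C$ be the event $U\ge0$, where vector inequalities are coordinatewise. Define

$$F_i(s)=Pr[U_i\le s\mid\mathcal C],\qquad g_i=F_i'(0^+),\qquad q_i=Pr[U_i<0\mid U_j\ge0\text{ for all }j\ne i].$$

We call $g_i$ the *pressure* on wall $i$, and $q_i$ its *flip probability*.

**LEMMA 1**

(a) *$Pr[U\ge t\mid\mathcal C]\le e^{-\langle g,t\rangle}$ for all $t\ge0$.*

(b) *The hazard rate $F_i'/(1-F_i)$ is at least $g_i$ on $[0,\infty)$. In particular, $F_i(s)\ge1-e^{-g_is}$.*

(c) *If $0\le g_is\le q_i$, then $F_i(s)\le g_is\,\big(1+(1-q_i)g_is/q_i\big)$.*

**Proof:** The function $\ln Pr[U\ge t]$ is concave and has gradient $-g$ at the origin, which gives (a) and (b). For (c), let $H$ be the distribution function of $U_i$ given the other constraints. It is log-concave, with $H(0)=q_i$ and $H'(0)=(1-q_i)g_i$. So $H(s)\le q_ie^{u}$, where $u=(1-q_i)g_is/q_i\le1$. Now use $F_i(s)=(H(s)-q_i)/(1-q_i)$ and $e^u-1\le u+u^2$. □

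The next lemma is a converse to part (a). If that inequality holds approximately with a vector $h$ in place of $g$, then $h$ cannot be much larger than $g$ on many walls.

**LEMMA 2** *Fix $\tau_1,\dots,\tau_n\in[0,1]$. There are convex nondecreasing functions $\Gamma_i:[0,\infty)\to[0,\infty)$ with*

$$\Gamma_i(g_i)=0,\qquad\Gamma_i\big((1+\tau_i)g_i\big)\ge q_i\tau_i^3/54, \tag{5}$$

*and with the following property. Suppose that a vector $h\ge0$, a random variable $Z$ and a function $\kappa$ satisfy*

$$Pr[U\ge t\mid\mathcal C,Z]\le e^{\kappa(Z)-\langle h,t\rangle}\quad\text{for all }t\ge0. \tag{6}$$

*Then $\sum_i\Gamma_i(h_i)\le E[\kappa(Z)\mid\mathcal C]$.*

**Proof:** If $\tau_i=0$, take $\Gamma_i=0$ and use only $t_i=0$ below. Otherwise put

$$\delta_i=q_i\tau_i/6,\qquad s_i=\delta_i/g_i,\qquad a_i=\delta_i\big(1+(1-q_i)\tau_i/6\big).$$

Lemma 1(c) gives $F_i(s_i)\le a_i$. Define $\Gamma_i(h)=\mathrm{kl}(a_i\|1-e^{-hs_i})$ when $1-e^{-hs_i}\ge a_i$, and $\Gamma_i(h)=0$ otherwise. Up to a constant, the relative entropy is $-a_i\ln(1-e^{-hs_i})+(1-a_i)hs_i$. This is convex in $h$ and is minimized where the two cases meet, so $\Gamma_i$ is convex and nondecreasing. It vanishes at $g_i$ because $1-e^{-\delta_i}\le a_i$.

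The number $b=1-e^{-(1+\tau_i)\delta_i}$ satisfies $b\le2\delta_i$ and

$$b-a_i\ge(1+\tau_i)\delta_i-2\delta_i^2-a_i\ge\tfrac23\delta_i\tau_i.$$

Hence $\mathrm{kl}(a_i\|b)\ge(b-a_i)^2/(2b)\ge\delta_i\tau_i^2/9$, which proves Equation (5).

Now average Equation (6) over independent random thresholds, with $t_i=0$ with probability $\lambda_i\in(0,1]$ and $t_i=s_i$ otherwise. Writing $b_i=1-e^{-h_is_i}$, we get

$$E\Big[\prod_i\lambda_i^{\mathbf 1[U_i<s_i]}\,\Big|\,\mathcal C,Z\Big]\le e^{\kappa(Z)}\prod_i(1-b_i+\lambda_ib_i).$$

Take logarithms, apply Jensen's inequality on the left, and average over $Z$. Since $F_i(s_i)\le a_i$ and $\ln\lambda_i\le0$,

$$\sum_i\big(a_i\ln\lambda_i-\ln(1-b_i+\lambda_ib_i)\big)\le E[\kappa(Z)\mid\mathcal C].$$

Choose $\lambda_i=a_i(1-b_i)/(b_i(1-a_i))$ if $b_i\ge a_i$, and $\lambda_i=1$ otherwise. The $i$th term is then $\Gamma_i(h_i)$. □

The key step is that revealing $k$ real numbers, even to infinite precision, disturbs the pressures only slightly.

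**LEMMA 3** *Let $(U,Z)\in\mathbb R^n\times\mathbb R^k$ be regular, let $\Omega$ be $\mathbb R^k$ or $[0,\infty)^k$, and condition throughout on $Z\in\Omega$. Let $g_i(z)$ be the pressure on wall $i$ given $Z=z$, and let*

$$\tau_i=E\big[(g_i(Z)/g_i-1)_+\,\big|\,\mathcal C\big].$$

*Then $\sum_iq_i\tau_i^3\le54k$.*

By Bayes' rule, $g_i(z)/g_i$ is the density of the law of $Z$ *on the wall* (given $U_i=0$ and $U_j\ge0$ for $j\ne i$) with respect to its law given $\mathcal C$. So $\tau_i$ is the total variation distance between these laws. In particular, $\tau_i=E[(1-g_i(Z)/g_i)_+\mid\mathcal C]\le1$.

**Proof:** Let $V(t,z)$ be the density of $Z$ at $z$ multiplied by $Pr[U\ge t\mid Z=z]$. Then $\ln V$ is jointly concave, and the density $\rho$ of $Z$ given $\mathcal C$ is proportional to $V(0,\cdot)$. Fix $z\in\Omega$. Bounding $\ln V$ by its tangent plane at $(0,z)$ gives, for all $z'\in\Omega$,

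$$\ln\frac{V(t,z')}{V(0,z')}\le\ln\rho(z)-\ln\rho(z')+\langle\nabla\ln\rho(z),z'-z\rangle-\langle g(z),t\rangle.$$

This is Equation (6) with $h=g(z)$. With $\bar z$ the mean of $\rho$, Lemma 2 yields

$$\sum_i\Gamma_i(g_i(z))\le\ln\rho(z)-\int_\Omega\rho\ln\rho+\langle\nabla\ln\rho(z),\bar z-z\rangle.$$

Average over $z$ with density $\rho$. The first two terms on the right cancel, leaving $\int_\Omega\langle\nabla\rho(z),\bar z-z\rangle\,dz$. If $\Omega=\mathbb R^k$, integration by parts shows that this equals $k$. If $\Omega=[0,\infty)^k$, there are also boundary terms $-\bar z_j\int_{z_j=0}\rho$, which are nonpositive.

On the left, $\Gamma_i$ is convex and vanishes on $[0,g_i]$, so

$$E[\Gamma_i(g_i(Z))\mid\mathcal C]=E[\Gamma_i(\max\{g_i(Z),g_i\})\mid\mathcal C]\ge\Gamma_i((1+\tau_i)g_i)\ge q_i\tau_i^3/54.\qquad\square$$

**Proof of Theorem 2:** Assume that $G$ is regular, and let $Z=(G_{n+1},\dots,G_{n+r})$. For each $y\in\{\pm1\}^n$, Lemma 3 with $U_i=y_iG_i$ gives

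$$\sum_{i\le n}q_i(y)\,\tau_i(y)^3\le54r. \tag{7}$$

Fix $i$ and the other $n-1$ labels $y_{-i}$. Let $\mu^+$, $\mu^-$ and $\mu^0$ be the laws of $Z$ given $y_{-i}$ and, respectively, $G_i>0$, $G_i<0$ and $G_i=0$. The two values of $y_i$ share the same wall, so $\tau_i$ equals $\tau^\pm=\|\mu^\pm-\mu^0\|_{\rm TV}$ when $y_i=\pm1$. Put $v_i=\|\mu^+-\mu^-\|_{\rm TV}$, so that $v_i\le\tau^++\tau^-$. The flip probability is $1-P_i$ when $y_i=+1$, and $P_i$ otherwise. Therefore

$$E[q_i\tau_i^3\mid y_{-i}]=P_i(1-P_i)\big((\tau^+)^3+(\tau^-)^3\big)\ge\tfrac14P_i(1-P_i)v_i^3.$$

Averaging Equation (7) over $y$ now gives $\sum_iE[P_i(1-P_i)v_i^3]\le216r$.

By Bayes' rule, $E[\,|\tilde P_i-P_i|\mid y_{-i}]$ is $2P_i(1-P_i)$ times the total variation distance between the laws of the signs of $Z$ under $\mu^+$ and $\mu^-$. That distance is at most $v_i$. Hölder's inequality gives

$$\sum_iE|\tilde P_i-P_i|\le2\sum_iE[P_i(1-P_i)v_i]\le2(216r)^{1/3}\Big(\sum_iE[P_i(1-P_i)]\Big)^{2/3}.\qquad\square$$

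Theorem 1 also constrains models that are not log-concave. Suppose that a hidden parameter $J$ is drawn first, independently of the inputs, and that given $J$ the labels follow a log-concave model. For instance, $J$ may be all the hidden weights of a neural network whose last layer has a Gaussian prior. Let $p_m$ be the predictive probability when $J$ is unknown.

**THEOREM 3** *For such a model, let $I$ be the mutual information between $J$ and $S_m$, where $m\ge1$. Then*

$$\Delta(m,r)\le C\Big(\frac rm\Big)^{1/3}+C\Big(\frac{I+1}m\Big)^{1/5}. \tag{8}$$

**Proof:** Let $p_t^J$ be the predictive probability when $J$ is known. The chain rule gives $I=\sum_{t<m}E\,\mathrm{kl}(p_t^J(x)\|p_t(x))$. For an integer $1\le s\le m/2$, Pinsker's inequality therefore provides a $t\in[m-s,m-1]$ with $E|p_t^J-p_t|\le\sqrt{I/(2s)}$. By Theorem 1 applied conditionally on $J$,

$$E|p^J_{m+r}-p_t|\le\sqrt{I/(2s)}+5\big(2(r+s)/m\big)^{1/3}.$$

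Both $p_{m+r}-p_t$ and $p_m-p_t$ are conditional expectations of $p^J_{m+r}-p_t$, so $\Delta(m,r)$ is at most twice this bound. Take $s=\lceil m^{2/5}(I+1)^{3/5}\rceil$. If this exceeds $m/2$, Equation (8) is trivial. □

So a transition can occur only after the learner has acquired $\Omega(m)$ bits about the nonconvex part of the model. In particular, a mixture of $2^{o(m)}$ log-concave models has no transition at $m$ examples. The uniform prior on parities of $m$ variables shows that $2^m$ components can produce one.

## 4. A Bound for Arbitrary Target Functions

Theorem 1 averages over the target. Kearns et al. (1997) work instead with a fixed target that may lie outside every model considered. We now show that in the presence of noise, log-concave classifiers have no transitions there either, provided they are not grossly overconfident. For scale, a fair coin has log loss $\ln2$.

**THEOREM 4** *Consider any log-concave model in the fixed target setting. Let $1\le r<m$, and suppose that $\ell(t)\le\mathcal L<\infty$ for $m\le t\le m+r$. Then for all $\theta,\delta\in(0,1)$,*

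$$Pr\big[\,|p_{m+r}(x)-p_m(x)|>\theta\ \text{ and }\ p_m(x),p_{m+r}(x)\in(\delta,1-\delta)\,\big]\le\frac{C}{\theta^{12}\delta^8}\cdot\frac{\mathcal L\,r}{\eta\,m}. \tag{9}$$

*Consequently,*

$$\Delta(m,r)\le\frac{C\mathcal L}{\eta\,\ln(m/r)}. \tag{10}$$

The new labels are no longer drawn from the model, so we cannot average over them as in Lemma 3. We need a statement that holds for every sample. It says that the number of walls whose pressure changes is at most proportional to the model's surprise at the new labels.

**LEMMA 4** *Let $U\in\mathbb R^{n+r}$ be regular. Let $\mathcal C$ be the event that its first $n$ coordinates are nonnegative, and $\tilde{\mathcal C}$ the event that all are. Let $F_i,g_i,q_i$ refer to $\mathcal C$, and $\tilde F_i,\tilde g_i,\tilde q_i$ to $\tilde{\mathcal C}$. Put $\kappa=-\ln Pr[\tilde{\mathcal C}\mid\mathcal C]$. For $\theta,\delta\in(0,1)$, the number of $i\le n$ with*

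$$q_i,\tilde q_i\ge\delta\qquad\text{and}\qquad\max\{g_i/\tilde g_i,\ \tilde g_i/g_i\}\ge1+\theta$$

*is at most $C\kappa\,\theta^{-12}\delta^{-8}$.*

**Proof:** Decreases in pressure are easy to count. By Lemma 1(a),

$$Pr[(U_1,\dots,U_n)\ge t\mid\tilde{\mathcal C}]\le e^{\kappa-\langle g,t\rangle}\quad\text{for }t\ge0.$$

Apply Lemma 2 conditionally on the last $r$ constraints, with $h=g$ and $\tau_i=\theta$. It shows that at most $54\kappa/(\delta\theta^3)$ walls have $\tilde q_i\ge\delta$ and $g_i\ge(1+\theta)\tilde g_i$.

It remains to bound the size of $A=\{i\le n:q_i\ge\delta,\ \tilde g_i\ge(1+\theta)g_i\}$. Rescale the coordinates so that every $g_i=1$, and put $s=\theta\delta/4$ and $\beta=\theta s/16$.

*Step 1: a subset of nearly independent walls.* For $A_0\subseteq A$ and $i\notin A_0$, let $\tau_i(A_0)$ be the quantity of Lemma 3 with $Z=(U_j)_{j\in A_0}$, with $\Omega$ the orthant, and with the rest of the first $n$ coordinates as walls. Start from $A_0=\emptyset$, for which all $\tau_i=0$. As long as some $i\in A\setminus A_0$ has $\tau_i(A_0)\le\beta$, append it to $A_0$. If the process stops with $|A_0|=k$, Lemma 3 gives

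$$|A|\le k+54k/(\delta\beta^3). \tag{11}$$

Renumber the chosen walls $1,\dots,k$ in order of selection. Let $h_j$ be the pressure on wall $j$ given $\mathcal C$ and $U_1,\dots,U_{j-1}$. By construction $E[(1-h_j)_+\mid\mathcal C]\le\beta$, so

$$Pr[h_j<1/2\mid\mathcal C]\le2\beta. \tag{12}$$

*Step 2: a coupling with little compression.* Let $\rho$ and $\tilde\rho$ be the densities of $(U_1,\dots,U_k)$ given $\mathcal C$ and $\tilde{\mathcal C}$. Then $\rho$ is log-concave and $\tilde\rho\le e^\kappa\rho$. Let $T$ be the triangular map of Knothe (1957) carrying $\rho$ to $\tilde\rho$. Its coordinate $T_j$ depends on $z_1,\dots,z_j$, and as a function of $z_j$ it is the increasing map between the corresponding conditional laws. With $u_j=\partial T_j/\partial z_j$, we have $\tilde\rho(T(z))\prod_ju_j=\rho(z)$.

We keep the deficit in Knothe's proof of the Brunn–Minkowski inequality, a known device (compare Cordero-Erausquin & Gozlan, 2017). Changing variables by $z\mapsto(z+T(z))/2$ and using log-concavity,

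$$1\ge\int\sqrt{\rho(z)\rho(T(z))}\,\prod_j\frac{1+u_j}2\,dz\ge e^{-\kappa/2}\int\rho(z)\prod_j\frac{1+u_j}{2\sqrt{u_j}}\,dz.$$

For $u>0$,

$$\ln\frac{1+u}{2\sqrt u}=-\frac12\ln\Big(1-\Big(\frac{1-u}{1+u}\Big)^2\Big)\ge\frac18(1-u)_+^2.$$

Let $e_j=E(1-u_j)_+$, where from now on $z$ is random with density $\rho$. Jensen's inequality gives

$$\sum_{j\le k}e_j^2\le4\kappa. \tag{13}$$

*Step 3: higher pressure requires compression.* Fix $z_1,\dots,z_{j-1}$. Since $T_j\ge0$, we have $(z_j-T_j)_+\le\int_0^{z_j}(1-u_j)_+$. By Lemma 1(b), the conditional tail probability of $z_j$ is at most $1/h_j$ times its conditional density. Hence

$$E[(z_j-T_j)_+\mid z_1,\dots,z_{j-1}]\le h_j^{-1}\,E[(1-u_j)_+\mid z_1,\dots,z_{j-1}].$$

The function $\chi(t)=(s-t)_+$ satisfies $\chi(T_j)-\chi(z_j)\le\min\{s,(z_j-T_j)_+\}$. Together with Equation (12), this gives

$$E\chi(T_j)-E\chi(z_j)\le2e_j+2\beta s=2e_j+\theta s^2/8.$$

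On the other hand, for $0\le t\le s$, Lemma 1 gives $\tilde F_j(t)\ge(1+\theta)t-2t^2$ and $F_j(t)\le t+t^2/\delta$. Thus

$$E\chi(T_j)-E\chi(z_j)=\int_0^s(\tilde F_j-F_j)\,dt\ge\theta s^2/2-s^3/\delta=\theta s^2/4.$$

So $e_j\ge\theta s^2/16=\theta^3\delta^2/256$ for every $j\le k$. Equation (13) gives $k\le C\kappa\,\theta^{-6}\delta^{-4}$. Since $\beta=\theta^2\delta/64$, Equation (11) completes the proof. □

**Proof of Theorem 4:** Put $n=m+1$, draw $n+r$ examples, and fix their inputs. Let $G$ be the model's score vector, which we may take to be regular (see the Appendix). Let $P_i$ and $\tilde P_i$ be as in Theorem 2, evaluated at the observed labels $y$. Call $i\le n$ *bad* if both lie in $(\delta,1-\delta)$ and they differ by more than $\theta$. This event does not depend on $y_i$. Averaged over the inputs, its probability is the left side of Equation (9).

Let $U_j=y_jG_j$, and write $g_i^\pm$ for the pressure on wall $i$ when $y_i$ is set to $\pm1$. The products $P_ig_i^+$ and $(1-P_i)g_i^-$ both equal the conditional density of $G_i$ at zero. Therefore

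$$\frac{P_i}{1-P_i}=\frac{g_i^-}{g_i^+},\qquad\frac{\tilde P_i}{1-\tilde P_i}=\frac{\tilde g_i^-}{\tilde g_i^+}.$$

If $i$ is bad, the logarithms of these two odds differ by more than $4\theta$. So for at least one value of $y_i$ we have $|\ln(\tilde g_i/g_i)|>2\theta$, and then $i$ is counted by Lemma 4. Given the inputs and the other labels, $y_i$ takes this value with probability at least $\eta$. Hence the expected number of bad indices is at most $C\theta^{-12}\delta^{-8}E[\kappa]/\eta$. Averaging over the inputs, the chain rule gives $E[\kappa]=\sum_{t=m+1}^{m+r}\ell(t)\le r\mathcal L$. This proves Equation (9).

If $p_t(x)\notin(\delta,1-\delta)$, then with probability at least $\eta$ the label of $x$ incurs loss at least $\ln(1/\delta)$. So this event has probability at most $\mathcal L/(\eta\ln(1/\delta))$. Taking $\theta=\delta=(r/m)^{1/21}$, we obtain

$$\Delta(m,r)\le\delta+\frac{C\mathcal L\delta}\eta+\frac{2\mathcal L}{\eta\ln(1/\delta)}.$$

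Equation (10) follows because $\mathcal L\ge\eta\ln2$ and $\delta\le1/\ln(1/\delta)$. □

The logarithm in Equation (10) comes only from this last truncation. If the expectation of $1/p_t(y\mid x)$ is bounded, the same argument gives the rate $(r/m)^{1/21}$.

## 5. Consequences for Cross Validation

We can now compare CV with its competitors at the *same* sample size. Hold-out CV trains $K\ge2$ candidate algorithms on $(1-\gamma)m$ examples, and returns the hypothesis with the least error on the remaining $\gamma m$. Assume that $\gamma\le1/3$ and that $\gamma m$ is a positive integer. Let $\epsilon_{\rm CV}(m)$ denote the resulting generalization error.

In the random target setting put $\omega(\gamma)=6\gamma^{1/3}$. In the fixed target setting, assume that the models concerned have log loss at most $\mathcal L$ at all sample sizes in $[(1-\gamma)m,m]$, and put $\omega(\gamma)=C\mathcal L/(\eta\ln(1/\gamma))$. By Theorems 1 and 4, $\omega(\gamma)$ bounds the expected change in the hypothesis between any two of these sample sizes.

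**THEOREM 5**

(a) *Suppose the target is drawn from a log-concave model whose Bayes classifier is one of the candidates, the others being arbitrary. Then for every learning algorithm $M$,*

$$E\,\epsilon_{\rm CV}(m)\le E\,\epsilon_M(m)+6\gamma^{1/3}+\sqrt{\frac{\ln K}{2\gamma m}}. \tag{14}$$

(b) *For a fixed target, let the candidates be the hypotheses $p^{(1)},\dots,p^{(K)}$ of log-concave models. Then*

$$E\,\epsilon_{\rm CV}(m)\le\min_jE\,\epsilon(p_m^{(j)})+\omega(\gamma)+\sqrt{\frac{\ln K}{2\gamma m}}.$$

(c) *In either setting, let $\hat\epsilon$ be the multi-fold CV estimate for one model, with any fixed folds of size at most $\gamma m$. Then*

$$E\,|\hat\epsilon-\epsilon(p_m)|\le3\omega(\gamma)+\frac1{2\sqrt{\gamma m}}.$$

**Proof:** By Hoeffding's lemma, the expected maximum over the candidates of generalization error minus test error is at most $\sqrt{\ln K/(2\gamma m)}$. So in expectation CV is within this amount of each candidate trained on $(1-\gamma)m$ examples. Parts (a) and (b) follow from the definition of $\omega$ and, for (a), from $\epsilon_{\rm B}(m)\le E\,\epsilon_M(m)$.

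For (c), let $\bar\epsilon$ be the average of the hold-out estimates over all test sets of size $\gamma m$. Each of these estimates is within $1/(2\sqrt{\gamma m})$, in expected absolute value, of the error of the hypothesis it tests. That error is within $\omega(\gamma)$ of $\epsilon(p_m)$. Finally, comparing the predictions example by example shows that both $\bar\epsilon$ and $\hat\epsilon$ are within $\omega(\gamma)$ of the leave-one-out estimate. □

Equation (14) has $\epsilon_M(m)$ where the bound of Kearns et al. (1997, Theorem 4) has $\epsilon_M((1-\gamma)m)$. A test fraction of order $(\ln K/m)^{3/5}$ makes the additional error $O((\ln K/m)^{1/5})$, and choosing it requires no knowledge of the problem. Part (c) shows that $k$-fold CV with $k\to\infty$, including leave-one-out, consistently estimates the error of the hypothesis trained on the whole sample. The dimension may be far larger than $m$.

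## 6. Limitations on the Bounds

The exponent $1/3$ may look like an artifact of the proof. For Theorem 2 it is the truth.

**THEOREM 6** *There is a constant $c_0>0$ such that whenever $n/r$ is a sufficiently large even integer, some log-concave vector makes the left side of Equation (4) at least $c_0(r/n)^{1/3}$.*

**Proof:** By taking independent copies, it suffices to treat $r=1$. Let $a=cn^{-1/3}$ for a small constant $c$. Consider the log-concave density on $\mathbb R^{n+1}$ proportional to

$$\exp\Big(-\max\Big\{\sum_i|x_i+a|-z,\ \sum_i|x_i-a|+z\Big\}\Big).$$

The maximum equals $\sum_i\max\{|x_i|,a\}+|z-W|$, where $W$ is the sum of the $x_i$ after each is clipped to $[-a,a]$. So this is the law of $(G_1,\dots,G_n,Z)$, where the $G_i$ are independent and symmetric with $Pr[|G_i|\le a]\le a$, and $Z$ is $W$ plus an independent standard Laplace variable. Our vector is this one conditioned on $|Z|\le1$.

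Before conditioning, given signs $y_1,\dots,y_n$ with sum $s$, the variable $W$ has mean $\mu s$ for some $\mu\in[a/2,a]$, and variance at most $na^3=c^3$. Let $s_0$ be the least even integer with $\mu s_0\ge2$. Each even $s\in[0,s_0]$ has probability $\Omega(1/\sqrt n)$, and by Chebyshev's inequality $Pr[|Z|\le1\mid y]$ is then at least an absolute constant. Moreover, $Pr[|Z|\le1]=O(1/(a\sqrt n))$, because a log-concave density is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007). After conditioning, therefore, each such $s$ has probability $\Omega(a)$, and all sign vectors with these sums have comparable probabilities.

Let $u(s)=Pr[Z\ge0\mid y,\ |Z|\le1]$. By symmetry, $u(0)=1/2$. When $W\ge1$, the density of $Z$ on $[-1,1]$ is proportional to $e^z$. Hence $u(s_0)\ge e/(e+1)-O(c^3)\ge0.7$ for small $c$.

Now fix $i$ and an even $s\in[0,s_0)$. With probability $\Omega(a)$ the other $n-1$ signs sum to $s+1$. In that case $P_i(1-P_i)=\Omega(1)$, and the conditional mean of $|\tilde P_i-P_i|$ is $2P_i(1-P_i)\,|u(s+2)-u(s)|$. Summing over $s$ gives $E|\tilde P_i-P_i|=\Omega(a)$. □

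Theorem 1 allows noise added to the score, but not random flips of the label, whose likelihood is not log-concave. This restriction is necessary even for the simplest perceptron. Let $w$ and $x$ be standard Gaussian in $\mathbb R^d$, and let the label be $\operatorname{sign}(\langle w,x\rangle/\sqrt d-b)$, flipped with probability $\eta$. Let $p_m$ be the true posterior probability of the label $+1$. For $\eta=0$, Theorem 1 excludes a transition for every $b$.

**THEOREM 7** *For every $\eta\in(0,1/2)$ and all sufficiently large $b$, there are $\alpha^*,c>0$ such that whenever $0<\alpha<\alpha^*<\alpha'$,*

$$\liminf_{d\to\infty}\big(\epsilon_{\rm G}(\lfloor\alpha d\rfloor)-\epsilon_{\rm G}(\lfloor\alpha'd\rfloor)\big)\ge c.$$

**Proof:** For a standard Brownian motion $W$, let $\Phi_u=Pr[W_1>b\mid W_u]$, and put

$$B(u)=E\,\mathcal H\big(\eta+(1-2\eta)\Phi_u\big),\qquad R(u)=-\tfrac12\big(u+\ln(1-u)\big).$$

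Theorem 1 of Barbier et al. (2019), specialized to this prior and noise, states that as $d\to\infty$ with $m/d\to\alpha$, the conditional entropy of the labels satisfies

$$\frac1dH(y_1,\dots,y_m\mid x_1,\dots,x_m)\to\Psi(\alpha)=\min_{0\le u<1}\{\alpha B(u)+R(u)\}. \tag{15}$$

We show that $\Psi$ has a corner. The process $\Phi_u$ is a martingale. Its variance is the covariance of the events that two standard Gaussians with correlation $u$ exceed $b$, namely (Plackett, 1954)

$$v(u)=\int_0^u\frac{e^{-b^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt.$$

On $[\eta,1-\eta]$ we have $4\le-\mathcal H''\le1/(\eta(1-\eta))$. So for $u<u'$, the difference $B(u)-B(u')$ is comparable to $v(u')-v(u)$, with constants depending only on $\eta$. Thus $\beta(u)=B(0)-B(u)$ is continuous and strictly increasing, and $\beta(3/4)/\beta(1/2)\to\infty$ as $b\to\infty$. Take $b$ so large that this ratio exceeds $1+R(3/4)/R(1/4)$.

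Then no $u\in[1/4,1/2]$ minimizes $R(u)-\alpha\beta(u)$. If it did, comparison with $0$ would give $\alpha\beta(u)\ge R(1/4)$. This implies $\alpha\beta(3/4)>\alpha\beta(u)+R(3/4)$, so $3/4$ would be strictly better. The minimizer is $0$ at $\alpha=0$, and minimizers exceed $1/2$ for large $\alpha$. By continuity, some $\alpha^*>0$ has one minimizer below $1/4$ and another above $1/2$. Hence

$$\frac{\Psi(\alpha^*)-\Psi(\alpha)}{\alpha^*-\alpha}\ge B(1/4)>B(1/2)\ge\frac{\Psi(\alpha')-\Psi(\alpha^*)}{\alpha'-\alpha^*}.$$

The entropy in Equation (15) is the sum over $t<m$ of the nonincreasing terms $h(t)=E\,\mathcal H(p_t(x))$. So for $m=\lfloor\alpha d\rfloor$ and $m'=\lfloor\alpha'd\rfloor$ we have $h(m)-h(m')\ge B(1/4)-B(1/2)-o(1)$. Since $p_t(x)$ is a martingale with values in $[\eta,1-\eta]$,

$$\epsilon_{\rm G}(m)-\epsilon_{\rm G}(m')=2E(p_{m'}-p_m)^2\ge4\eta(1-\eta)\big(h(m)-h(m')\big).\qquad\square$$

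Finally, both assumptions of Theorem 4 are needed. In the two examples below, the target function is identically $+1$.

*Without noise.* Let the score be $w+\xi$, where $\xi$ is standard exponential and $w$ has prior density proportional to $e^{-Nw}$ on $[-1,0]$. The model predicts $+1$ with probability $e^w$, so its log loss is at most $1$. After $m$ examples the posterior is proportional to $e^{(m-N)w}$. Thus $p_{N-k}\le1/e+1/k$ while $p_{N+k}\ge1-1/k$. This is a transition of constant width at an arbitrarily large sample size.

*Without a bound on the log loss.* Take two equally likely inputs, with scores $\Lambda(w-2)+\xi$ and $w+\xi$, where $\xi$ is logistic. Let the prior density be proportional to $e^{-\Lambda(N+1/2)w}$ on $[-1,1]$. As $\Lambda\to\infty$, the posterior concentrates at $-1$ if the first input has received at most $N$ positive labels, and at $+1$ otherwise. Under noise at rate $\eta<1/2$, the error on the second input therefore drops by a constant at $m=2N/(1-\eta)+O(\sqrt N)$.

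## 7. Conclusions

The phase transitions that can defeat cross validation require nonconvexity. When the target comes from a log-concave model, no feature map or input distribution can produce one. In a richer model, a transition must be preceded by learning a number of bits about the nonconvex parameters that is proportional to the sample size.

Under classification noise, the same protection extends to every target function, as long as the learner is log-concave and its log loss is bounded. In both settings a small test fraction costs little, whatever the dimension.

Several questions remain. The exponent $1/3$ is optimal for a fixed set of inputs, but we do not know whether it is optimal for independently drawn inputs. We make no claim of optimality for the rates in Theorem 4. Our results also concern posterior averages and two labels; they do not cover training error minimization or multiclass prediction.

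## Appendix: Smoothing

Let $U=U^0+\sigma N$ be regular, where $N$ is standard Gaussian. Consider the density of some coordinates at $z$, multiplied by the conditional probability that certain others exceed $t$. This is the expectation over $U^0$ of a product of Gaussian densities and Gaussian tail probabilities. It is therefore smooth and positive, and it is log-concave by Prékopa's theorem.

Log-concave vectors have all moments, so this function and its gradient in $z$ are integrable against polynomials in $z$. Log-concave densities also decay exponentially and have finite entropy. These facts justify the tangent planes and the integration by parts in Lemma 3. They also show that the conditional densities in Lemma 4 are continuous and positive, so each $T_j$ is a continuously differentiable increasing bijection of $[0,\infty)$ in its last variable. The changes of variables there follow one coordinate at a time.

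For an arbitrary log-concave $G$, the vector $G+\sqrt\sigma\,(1,\dots,1)+\sigma N$ is regular. As $\sigma\to0$ its signs converge almost surely to those of $G$, since $\operatorname{sign}(0)=+1$. Both sides of Equation (4) are continuous functions of the law of the signs, so Theorem 2 passes to the limit.

In Theorem 4, every label vector has positive true probability. Finiteness of $\ell(m+r)$ then implies that, for almost all inputs, every label vector has positive probability under the model. For such inputs, $P_i$, $\tilde P_i$ and $\kappa$ converge as $\sigma\to0$ for each of the finitely many label vectors. Badness is defined by strict inequalities, so the bound on the expected number of bad indices passes to the limit.
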